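\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\XL}{\texorpdfstring{$\mathbb{X}$L}{XL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathfrak{L}}
\newcommand{\Het}{\mathfrak{X}}
\newcommand{\Nodes}{\mathcal{U}}
\newcommand{\w}{\bm{\omega}}
\newcommand{\x}{\bm{x}}
\newcommand{\lam}{\widehat{\lambda}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{From Visits to Steps: A Short Proof of the\\ Convergence Bound of $\mathbb{X}$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the convergence theorem for $\mathbb{X}$-Learning (\XL) of Salihovic, Abdisarabshali, Langberg, and Hosseinalipour. The proof follows the global loss through the individual gradient steps at the visited node and needs no recursion for the model drift. It keeps the original constants and range of learning rates, and shows that two terms of the bound, along with the bounded-gradient hypothesis, can be removed. We take the heterogeneity parameter to bound a squared norm, as the original proof does, and show by an example that this is necessary.
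\end{abstract}

\section{Introduction}

Data collected by edge devices is often too costly or too sensitive to move to a server. Distributed machine learning (ML) therefore moves models instead. In federated learning (FedL), devices train copies of a model by stochastic gradient descent (SGD) and periodically average them. Random walk-based methods pass a model from one device to the next.

\subsection{Distributed ML with Random Walkers}
In $\mathbb{X}$-Learning (\XL), proposed by Salihovic et al.~\cite{XL}, a model is a \emph{walker} that visits a node, takes several SGD steps on the data stored there, and moves on. Their main theorem~\cite[Theorem~1]{XL} concerns one walker and smooth, possibly non-convex, losses. For any route of the walker, it bounds the average squared gradient of the global loss in terms of the decrease in loss, the mini-batch noise, the data heterogeneity, and the choice of nodes.

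\subsection{From Visits to Steps}
The proof in~\cite{XL} treats a visit as a perturbed round of FedL. It runs a hypothetical SGD trajectory at every node, compares the walker's update with their weighted average, and estimates the resulting node-selection noise. It also bounds the drift of each trajectory in terms of itself and solves the resulting inequality. We replace this analysis by two observations.

\textbf{Each Step Is a Biased SGD Step:} A step at node $v$ is an SGD step for the global loss, with bias equal to the local gradient minus the global gradient. We apply smoothness to each step separately. Only the walker's own trajectory appears, and no node-selection noise has to be estimated.

\textbf{The Descent Pays for the Drift:} The one-step inequality contains a spare multiple of the squared local gradient. Apart from noise, the drift is a sum of these same gradients. The spare terms therefore absorb the drift, and there is no recursion to solve.

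\section{Related Work and Formulation}

\subsection{Related Work}
The closest work is~\cite[Appendix~A]{XL}, which is the only earlier proof of the theorem that we know. Three other lines of research are relevant.

\textbf{(1) Biased SGD:} Our starting point is the standard descent inequality for biased gradients; see Ajalloeian and Stich~\cite[Sec.~4.1]{AS}. Their convergence bound assumes control of the bias at every model and measures the gradient at every iterate. In the theorem of~\cite{XL}, both quantities are evaluated only at the start of a visit, so the drift during the visit must also be handled.

\textbf{(2) Local SGD:} The argument of~\cite{XL} resembles the round-by-round analysis of Wang et al.~\cite{FedNova}. Applying smoothness at each local step is also an established technique~\cite{YYZ}. So is absorbing a drift or a delay into spare squared gradients, as done by Lian et al.~\cite{Lian} and by Zhou and Cong~\cite{ZC}. We claim none of these techniques as new. Our contribution is to show that, together with the Lipschitz constant of the bias given by~\eqref{eq:bias}, they yield the whole theorem with its stated constants.

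\textbf{(3) Random Walk-based Learning:} Convergence of SGD along a Markov chain is studied in~\cite{SSY,Ayache,Even,Jumps}. Those results use the law of the walk, whereas the theorem considered here holds for every route.

\subsection{Formulation of \XL}
We keep the notation of~\cite{XL}. Each node $u$ in a finite set $\Nodes$ stores a dataset $\mathcal{D}_u$ of $D_u\ge1$ points, identified with their feature vectors. Put $D=\sum_u D_u$ and $p_u=D_u/D$. Given a loss $f(\w,d)$ that is differentiable in $\w\in\mathbb{R}^M$, the local and global losses are
\[
\Loss_u(\w)=\frac1{D_u}\sum_{d\in\mathcal{D}_u}f(\w,d),
\qquad
\Loss(\w)=\sum_{u\in\Nodes}p_u\Loss_u(\w).
\]
All norms are Euclidean.

$\star$~\textbf{Scope of This Work:} We prove Theorem~1 of~\cite{XL}, with the convention explained in Box~1. Corollary~1 of that paper, on ergodic walks, has additional hypotheses and a separate proof, and is not treated here.

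\section{Convergence Analysis}

The walker starts from a fixed model $\w^{(0)}$. At visit $k$, it arrives at node $v=v_k$ with model $\w^{(k)}$ and takes $\ell^{(k)}\ge1$ steps with learning rate $\eta_k>0$:
\begin{equation}\label{eq:update}
\x_0=\w^{(k)},\qquad
\x_{j+1}=\x_j-\frac{\eta_k}{B_v}\sum_{d\in\mathcal{B}_j}\nabla f(\x_j,d),\qquad
\w^{(k+1)}=\x_{\ell^{(k)}}.
\end{equation}
Each mini-batch $\mathcal{B}_j$ is a fresh, uniformly random subset of $\mathcal{D}_v$ of size $B_v$. Let $\lam_u^{(k)}$ equal $1$ if $u=v_k$ and $0$ otherwise. As in~\cite{XL}, $\E_s$ averages over the mini-batches, with the route and the parameters $\eta_k,\ell^{(k)}$ held fixed.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla\Loss_u$ is $\beta$-Lipschitz, where $\beta>0$. Hence so is $\nabla\Loss$.
\end{assumption}

\begin{assumption}[Dissimilarity at the Walker's Models]\label{as:het}
There are constants $\Het_u^{(k)}$ such that, for all $u$, all $k$, and every realization of $\w^{(k)}$,
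\begin{equation}\label{eq:het}
\norm{\nabla\Loss_u(\w^{(k)})-\nabla\Loss(\w^{(k)})}^2\le\Het_u^{(k)}.
\end{equation}
\end{assumption}

\begin{tcolorbox}[colback=white,colframe=black,title={Box 1: The Heterogeneity Parameter},fonttitle=\bfseries]
Assumption~3 of~\cite{XL} is printed without the square in~\eqref{eq:het}, but the proof there uses it with the square. We follow the proof, which leaves the bound exactly as printed. Equivalently, one can keep the unsquared assumption and write $(\Het_u^{(k)})^2$ in the bound. If the square is omitted in both places, the statement still follows from ours when all $\Het_u^{(k)}\le1$, but it is false in general (Appendix~\ref{app:example}).
\end{tcolorbox}

\begin{definition}[Local Data Variability]\label{def:var}
Let $\Theta\ge0$ satisfy $\norm{\nabla f(\w,d)-\nabla f(\w,d')}\le\Theta\norm{d-d'}$ for all $\w$ and all $d,d'$ stored at the same node. Let $\sigma_u^2=\frac{1}{D_u-1}\sum_{d\in\mathcal{D}_u}\norm{d-\bm{\mu}_u}^2$ be the sample variance of $\mathcal{D}_u$, where $\bm{\mu}_u$ is its mean, and set $\sigma_u=0$ if $D_u=1$.
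\end{definition}

To display the bound compactly, we abbreviate
\[
s_u=\Big(1-\frac{B_u}{D_u}\Big)\frac{(D_u-1)\Theta^2\sigma_u^2}{D_uB_u},
\qquad
\gamma_k=\beta^2\eta_k^2\big(\ell^{(k)}-1\big),
\qquad
\Delta_u^{(k)}=\big(\lam_u^{(k)}-p_u\big)^2 .
\]
The labels $(a)$--$(g)$ below correspond to those in~\cite{XL}.

\begin{theorem}[Convergence Bound of \XL]\label{th:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:het} hold. Suppose that, for every $k$, we have $\norm{\nabla\Loss(\w^{(k)})}^2\le G^2$, $\zeta^{(k)}\in(0,1/4)$, and
\begin{equation}\label{eq:rate}
\eta_k<\min\left\{\frac1{2\beta}\sqrt{\frac{\zeta^{(k)}}{(1+\zeta^{(k)})\,\ell^{(k)}(\ell^{(k)}-1)}},\ \frac1{2\beta}\right\},
\end{equation}
where the first entry is $+\infty$ if $\ell^{(k)}=1$. Then, for every route and every $K\ge1$,
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1K\sum_{k=0}^{K-1}\E_s\norm{\nabla\Loss(\w^{(k)})}^2
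\le{}&\frac1K\sum_{k=0}^{K-1}\frac{1}{\frac14-\zeta^{(k)}}\Bigg\{
\underbrace{\frac{\E_s\Loss(\w^{(k)})-\E_s\Loss(\w^{(k+1)})}{\eta_k\ell^{(k)}}}_{(a)}
+\underbrace{\beta\eta_k\sum_{u\in\Nodes}\lam_u^{(k)}s_u}_{(e)}\\
&+\big(1+\zeta^{(k)}\big)\sum_{u\in\Nodes}\Big[
\underbrace{2p_u\gamma_ks_u}_{(b)}
+\underbrace{4p_u\gamma_k\ell^{(k)}\Het_u^{(k)}}_{(c)}
+\underbrace{6|\Nodes|\Delta_u^{(k)}\Het_u^{(k)}}_{(d)}\\
&\hspace{32mm}
+\underbrace{12|\Nodes|\Delta_u^{(k)}\gamma_ks_u}_{(f)}
+\underbrace{6|\Nodes|\Delta_u^{(k)}G^2}_{(g)}\Big]\Bigg\}.
\end{aligned}
\end{equation}
Moreover, the bound remains true with $(c)$ and $(g)$ deleted, in which case the hypothesis involving $G$ is not needed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\textbf{Interpretation of the Result:} The proof identifies the role of each error term. Term $(e)$ is the usual cost of noise in one SGD step. Term $(d)$ covers the bias of the visited node at the moment of arrival. Terms $(b)$ and $(f)$ cover the drift that noise causes during the visit. Removing $(g)$ is a real improvement: if no node holds more than half of the data, then $|\Nodes|\sum_u\Delta_u^{(k)}\ge1/2$, so $(g)$ contributes at least $12G^2$ to a bound on a quantity that is at most $G^2$.

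The same argument gives a sharper bound that involves only the visited nodes. It also applies to walkers that adapt their route and training duration to what they have learned.

\begin{corollary}[Adaptive Walkers]\label{cor:adaptive}
Let Assumption~\ref{as:smooth} hold, and fix the sequences $\eta_k>0$ and $\zeta^{(k)}\in(0,1/4)$. Suppose that $v_k$ and $\ell^{(k)}$ are chosen, possibly at random, from the history before visit $k$, subject to~\eqref{eq:rate}. Then, with $\E$ taken over all randomness,
\begin{align*}
\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla\Loss(\w^{(k)})}^2
\le\frac4K\sum_{k=0}^{K-1}\E\bigg[&\frac{\Loss(\w^{(k)})-\Loss(\w^{(k+1)})}{\eta_k\ell^{(k)}}
+(\beta\eta_k+9\gamma_k)s_{v_k}\\
&+\norm{\nabla\Loss_{v_k}(\w^{(k)})-\nabla\Loss(\w^{(k)})}^2\bigg].
\end{align*}
\end{corollary}
\begin{proof}
Inequality~\eqref{eq:visit} in Appendix~\ref{app:proof} is proved conditionally on the start of the visit, so it holds for these walkers. Bound its factor $1+8q^2$ by $9$, take expectations, and average over $k$. The expectations exist because~\eqref{eq:rate} bounds $\ell^{(k)}$, so each model takes only finitely many values.
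\end{proof}

\textbf{Interpretation of the Result:} The bound has no factor $|\Nodes|$ and no uniform bound on the gradients. Its last term does not vanish with the learning rate. Some such term is unavoidable when the route is arbitrary, since a walker that never leaves one node optimizes that node's loss.

\section{Conclusion}
The convergence theorem of \XL{} follows from a descent inequality for one SGD step and a direct estimate of the distance traveled during one visit. This argument recovers the original constants, removes two terms and one hypothesis, and extends to adaptive walkers.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

We first bound the mini-batch noise. The estimate also appears in~\cite{XL} and rests on the classical variance formula for sampling without replacement~\cite{Lohr}. We prove it in full.

\begin{lemma}[Mini-Batch Noise]\label{lem:noise}
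At any model $\w$, the mini-batch gradient at node $u$ differs from $\nabla\Loss_u(\w)$ by a vector $\bm{n}$ with $\E\bm{n}=\bm{0}$ and $\E\norm{\bm{n}}^2\le2s_u$.
\end{lemma}
\begin{proof}
Write $N=D_u$ and $B=B_u$. If $N=1$ then $\bm{n}=\bm{0}$, so let $N\ge2$. The vectors $\bm{z}_d=\nabla f(\w,d)-\nabla\Loss_u(\w)$ sum to zero. Hence $\bm{n}=\frac1B\sum_{d\in\mathcal{B}}\bm{z}_d$ has mean zero, and $\sum_{d\ne d'}\langle\bm{z}_d,\bm{z}_{d'}\rangle=-\sum_d\norm{\bm{z}_d}^2$. Expanding the square gives
\[
\E\norm{\bm{n}}^2=\frac1{B^2}\Big(\frac BN-\frac{B(B-1)}{N(N-1)}\Big)\sum_d\norm{\bm{z}_d}^2
=\frac{1-B/N}{B}\cdot\frac{\sum_d\norm{\bm{z}_d}^2}{N-1}.
\]
The sample variance of any $N$ vectors $\bm{y}_i$ equals $\frac{1}{2N(N-1)}\sum_{i,i'}\norm{\bm{y}_i-\bm{y}_{i'}}^2$. By Definition~\ref{def:var}, the last factor is therefore at most $\Theta^2\sigma_u^2$, and $\E\norm{\bm{n}}^2\le\frac{N}{N-1}s_u\le2s_u$.
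\end{proof}

Fix a visit $k$ and drop the index $k$. Let $\E$ denote expectation conditional on everything before the first mini-batch of this visit, including $\x_0$, $v$, and $\ell$. Condition~\eqref{eq:rate} gives
\[
\beta\eta<\frac12,\qquad \gamma\ell<\frac{\zeta}{4(1+\zeta)}<\frac1{20}.
\]
Write~\eqref{eq:update} as $\x_{j+1}=\x_j-\eta(\bm{h}_j+\bm{n}_j)$ with $\bm{h}_j=\nabla\Loss_v(\x_j)$. By Lemma~\ref{lem:noise}, given the earlier mini-batches, $\bm{n}_j$ has mean zero and second moment at most $2s_v$. Put $q=1-p_v$ and define the bias
\begin{equation}\label{eq:bias}
\bm{b}=\nabla\Loss_v-\nabla\Loss=\sum_{u\in\Nodes}(\lam_u-p_u)\nabla\Loss_u .
\end{equation}
The absolute values of the coefficients sum to $2q$, so $\bm{b}$ is $2q\beta$-Lipschitz.

\medskip\noindent\textbf{Step 1: One SGD step.}
Integrating $\nabla\Loss$ along a segment gives the usual inequality $\Loss(\bm{y})\le\Loss(\x)+\langle\nabla\Loss(\x),\bm{y}-\x\rangle+\frac\beta2\norm{\bm{y}-\x}^2$. Applying it to $\x_j$ and $\x_{j+1}$, and using $\beta\eta<1/2$, we get
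\begin{align}
\frac{\E\Loss(\x_j)-\E\Loss(\x_{j+1})}{\eta}+\beta\eta s_v
&\ge\E\Big[\langle\nabla\Loss(\x_j),\bm{h}_j\rangle-\tfrac14\norm{\bm{h}_j}^2\Big]\nonumber\\
&=\E\Big[\tfrac12\norm{\nabla\Loss(\x_j)}^2-\tfrac12\norm{\bm{b}(\x_j)}^2+\tfrac14\norm{\bm{h}_j}^2\Big]\nonumber\\
&\ge\tfrac14\norm{\nabla\Loss(\x_0)}^2-\norm{\bm{b}(\x_0)}^2+\tfrac14\E\norm{\bm{h}_j}^2\nonumber\\
&\qquad-\big(\tfrac12+4q^2\big)\beta^2\,\E\norm{\x_j-\x_0}^2.\label{eq:step}
\end{align}
The equality expands $\norm{\bm{b}(\x_j)}^2=\norm{\bm{h}_j-\nabla\Loss(\x_j)}^2$. The last inequality uses the two Lipschitz bounds in the form
\[
\norm{\nabla\Loss(\x_0)}^2\le2\norm{\nabla\Loss(\x_j)}^2+2\beta^2\norm{\x_j-\x_0}^2,
\qquad
\norm{\bm{b}(\x_j)}^2\le2\norm{\bm{b}(\x_0)}^2+8q^2\beta^2\norm{\x_j-\x_0}^2 .
\]

\medskip\noindent\textbf{Step 2: One visit.}
Let $H=\frac1\ell\sum_{i<\ell}\E\norm{\bm{h}_i}^2$. The $\bm{n}_i$ are martingale differences and hence orthogonal in expectation. Together with the Cauchy--Schwarz inequality, this gives, for $0\le j<\ell$,
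\[
\E\norm{\x_j-\x_0}^2\le2\eta^2\,\E\Big\Vert\sum_{i<j}\bm{h}_i\Big\Vert^2+2\eta^2\,\E\Big\Vert\sum_{i<j}\bm{n}_i\Big\Vert^2\le2j\eta^2(\ell H+2s_v).
\]
The average of $2j$ over this range is $\ell-1$, so the average of $\beta^2\E\norm{\x_j-\x_0}^2$ is at most $\gamma(\ell H+2s_v)$. Now average~\eqref{eq:step} over $j$. The losses telescope, and $H$ appears on the right with coefficient $\frac14-(\frac12+4q^2)\gamma\ell\ge\frac14-\frac9{40}>0$. Dropping that term leaves
\begin{equation}\label{eq:visit}
\tfrac14\norm{\nabla\Loss(\x_0)}^2\le\frac{\Loss(\x_0)-\E\Loss(\x_\ell)}{\eta\ell}+\beta\eta s_v+\norm{\bm{b}(\x_0)}^2+(1+8q^2)\gamma s_v .
\end{equation}

\medskip\noindent\textbf{Step 3: Matching the terms.}
After taking $\E_s$, the first two terms on the right of~\eqref{eq:visit} are $(a)$ and $(e)$. The coefficients in~\eqref{eq:bias} sum to zero, so Cauchy--Schwarz and~\eqref{eq:het} give
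\[
\norm{\bm{b}(\x_0)}^2=\Big\Vert\sum_u(\lam_u-p_u)\big(\nabla\Loss_u(\x_0)-\nabla\Loss(\x_0)\big)\Big\Vert^2\le|\Nodes|\sum_u\Delta_u\Het_u ,
\]
which is at most the sum of the terms $(d)$. Since $4q^2-2q+1>0$, we also have
\[
1+8q^2\le2(1-q)+12q^2=2p_v+12\Delta_v ,
\]
so the last term of~\eqref{eq:visit} is at most $(b)+(f)$ at $u=v$. All of $(b)$--$(g)$ are nonnegative and $1+\zeta\ge1$. Thus the expression in braces in~\eqref{eq:main}, with or without $(c)$ and $(g)$, is at least
\[
\tfrac14\E_s\norm{\nabla\Loss(\w^{(k)})}^2\ge\big(\tfrac14-\zeta^{(k)}\big)\E_s\norm{\nabla\Loss(\w^{(k)})}^2 .
\]
Dividing by $\frac14-\zeta^{(k)}$ and averaging over $k$ proves the theorem.\qed

\section{Necessity of the Square in Assumption~\ref{as:het}}\label{app:example}

This example supports Box~1 and is not used in the proof. Let $m=1000$ and $f(\omega,d)=\frac12(\omega-d)^2$ on $\mathbb{R}$. Take two nodes with $\mathcal{D}_1=\{m-1,m+1\}$ and $\mathcal{D}_2=\{-m-1,-m+1\}$, and use full batches. Then $\beta=\Theta=1$, $s_u=0$, $\Loss(\omega)=\frac12\omega^2+\text{const}$, and $|\Loss_u'-\Loss'|=m$ everywhere. The unsquared Assumptions~2 and~3 of~\cite{XL} therefore hold with all heterogeneity parameters equal to $m$.

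Let $\omega^{(0)}=0$, $\ell^{(k)}=1$, $\eta_k=\eta=1/30$, and $\zeta^{(k)}=\zeta\in(0,1/4)$, so that~\eqref{eq:rate} holds and $\gamma_k=0$. Let the walker alternate between the nodes, starting at node~1. Then $\omega^{(k+1)}=(1-\eta)\omega^{(k)}+(-1)^k\eta m$. By induction, $\omega^{(k)}$ lies in $[-\eta m,0]$ for even $k$ and in $[0,\eta m]$ for odd $k$. Hence $G=\eta m$ is valid for all $k$.

For $K=1$, the left side of~\eqref{eq:main} is $0$. Since $|\Nodes|\sum_u\Delta_u^{(0)}=1$, the expression in braces with $\Het_u^{(0)}=m$ equals
\[
-\frac{\eta m^2}{2}+6(1+\zeta)\big(m+\eta^2m^2\big)
\le-\frac{m^2}{60}+\frac{15m}{2}+\frac{m^2}{120}
=\frac{m(900-m)}{120}<0 .
\]
So~\eqref{eq:main} can fail if $\Het_u^{(k)}$ bounds only the unsquared norm.

\end{document}
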